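\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Constrained Consensus on Periodic References With Agent-Specific Projection Weights: An Arithmetic Threshold on the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies projection-based consensus on references of period $\rho$ when each of $M\ge2$ agents projects in its own exosystem-invariant weighted norm.
The weights are called safe if consensus is reached for all invariant closed convex sets with the origin in their interiors, all uniformly strongly connected switching networks, and all bounded, compensated delays.
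Contrary to a recent claim, not all weights are safe.
It is proved that every choice of weights is safe if and only if the exosystem has simple eigenvalues and $M$ is smaller than an index determined by the periods of its modes.
The index can be infinite, and it can equal the chromatic number of any connected graph with at least three nodes.
For given weights, feasibility of a linear program is sufficient for safety, and it is necessary up to an arbitrarily small change of the weights.
If the weights differ from a common one by a scalar gain on each mode, every relative mismatch below $1/\sqrt{\rho\min\{M,\rho\}}$ is safe. This bound is sharp within a factor of $24$ when all harmonics are present.
Finally, weights that pass the linear test are shown to give constrained output consensus under an initially feasible model predictive controller.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{utput} consensus of heterogeneous multi-agent systems is commonly organized in two layers.
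The agents negotiate the state of an exosystem, and each agent tracks the reference generated by its own copy \cite{wieland}.
A constrained agent can track only some references, so the negotiation has to end in one that is admissible for everybody.
Reference governors \cite{ong} and distributed model predictive control (MPC) \cite{deng} have been used for this purpose.
Recently, Han, Hou, and Ong \cite{han} gave a simple protocol for periodic references.
Each agent averages the references it receives, projects the average onto its admissible set in a norm with weight $T_i$, and advances the result by the exosystem matrix $S$.
No global clock is needed, because the set and the norm are both invariant under $S$.

This paper asks whether the agents can choose their weights independently.
The weight decides which harmonics an agent gives up when it cannot follow its neighbors, and it is also a tuning parameter of the local controller.
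In \cite{han}, arbitrary invariant weights are allowed on the ground that all norms are equivalent.
However, equivalent norms have different projections, and Section~\ref{sec:examples} exhibits two agents that never agree.
Thus, Theorems 2--5 of \cite{han} need an additional hypothesis.
A common weight, as used in the simulations there, is one such hypothesis, but it is far from necessary.
The invariance that was introduced to remove the clock also restricts how a projection can move, and for some exosystems it makes every choice of weights work.

Existing convergence results do not cover this situation.
Projected consensus is analyzed in one common norm in \cite{nop}, with delays in \cite{lin}, and with rates in \cite{nedicliu}.
The extensions to paracontractions in \cite{fullmer,proskurnikov} also use a common norm.
Inexact projection directions \cite{lou} and variable metrics \cite{combettes} are handled under summability conditions, which a fixed mismatch need not satisfy.
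The closest works with a different distance for each set are those of Censor and Elfving \cite{censor} and Byrne \cite{byrne}.
They obtain convergence by changing the way the projections are combined, whereas the protocol is left unchanged here.

The contributions are as follows.
First, a linear feasibility test on the weights is shown to guarantee consensus.
Weights outside the closure of those passing the test produce, for suitable admissible sets, an attracting disagreement on any fixed strongly connected network (Theorems~\ref{thm:conv} and \ref{thm:fail}).
Second, the exosystems and team sizes for which all weights work are determined exactly.
The answer depends on least common multiples of the periods of the modes (Theorem~\ref{thm:threshold}).
Third, the mismatch of modal gains that is tolerated by every exosystem of a given period is determined within an absolute constant (Theorem~\ref{thm:margin}).
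Fourth, the results are carried over from references to outputs (Theorem~\ref{thm:output}).

\textit{Notation:}
A prime denotes transposition, $\mathbb N_a^b=\{a,\dots,b\}$, and $\bm1$ is the all-ones vector.
A vector is positive if all its entries are positive.
For $T\succ0$, write $\|x\|_T=\sqrt{x'Tx}$, and let $\mathcal P^T_{\mathcal R}$ be the nearest-point map in this norm onto a closed convex set $\mathcal R$.
Recall that $z=\mathcal P^T_{\mathcal R}(v)$ if and only if $z\in\mathcal R$ and
\begin{equation}\label{eq:vi}
(v-z)'T(z-s)\ge0\quad\text{for all }s\in\mathcal R .
\end{equation}

\section{Preliminaries and Problem Formulation}
The setting is that of \cite{han}. There are $M\ge2$ agents
\begin{equation}\label{eq:agent}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad \big(x_i(t),u_i(t)\big)\in\mathbb Z_i ,
\end{equation}
with $x_i(t)\in\mathbb R^{n_i}$.
Agent $i$ stores a reference $w_i(t)\in\mathbb R^p$ with nominal dynamics $w_i(t+1)=Sw_i(t)$ and desired output $Q_ew_i(t)$.
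It receives the reference of agent $j$ with an integer delay $\tau_i^j(t)$ whenever $a_{ij}(t)>0$.

\begin{assum}\label{as:net}
The matrices $\mathcal A(t)=[a_{ij}(t)]$ are row stochastic with positive diagonals, and their nonzero entries are at least $\bar a>0$.
For some fixed $t_c$, the union of their graphs over any $t_c$ consecutive steps is strongly connected.
Moreover, $\tau_i^i(t)=0$ and $0\le\tau_i^j(t)\le\tau_{\max}$.
\end{assum}

\begin{assum}\label{as:S}
$S$ has finite order $\rho$, that is, $\rho$ is the least positive integer with $S^\rho=I$.
\end{assum}

\begin{assum}\label{as:agent}
Each $(A_i,B_i)$ is controllable, each $\mathbb Z_i$ is a polyhedron with the origin in its interior, and
$\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&0\end{smallmatrix}\right]$ has full row rank at every eigenvalue $\lambda$ of $S$.
\end{assum}

Assumption~\ref{as:S} is in force throughout.
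Under Assumption~\ref{as:agent}, there are $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=Q_e$ \cite[Lemma 1]{han}.
Fix $\epsilon_i\in(0,1)$ and $K_i$ such that $A_i^{\rm c}=A_i+B_iK_i$ is Schur.
Let $\mathcal O^i_\infty$ be the set of pairs $(x,w)$ from which the feedback $u=\Gamma_iw+K_i(x-\Pi_iw)$, with the nominal reference dynamics, keeps $(x,u)$ in $(1-\epsilon_i)\mathbb Z_i$ forever.
Its projection onto the $w$-space is the set $\mathcal R^i_\infty$ of admissible references.
Under this feedback $x-\Pi_iw$ evolves by $A_i^{\rm c}$. Since $\mathbb Z_i$ is closed, it follows that
\begin{equation}\label{eq:Rinf}
\mathcal R^i_\infty=\{w:(\Pi_iw,w)\in\mathcal O^i_\infty\}
=\{w:(\Pi_iS^nw,\Gamma_iS^nw)\in(1-\epsilon_i)\mathbb Z_i,\ n\in\mathbb N_0^{\rho-1}\}.
\end{equation}

A \emph{reference set} is a closed convex set $\mathcal R\subseteq\mathbb R^p$ with $S\mathcal R=\mathcal R$ and $0\in\operatorname{int}\mathcal R$.
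By \eqref{eq:Rinf}, $\mathcal R^i_\infty$ is a polyhedral reference set. The following converse holds.

\begin{lem}\label{lem:real}
If $(Q_e,S)$ is observable, every polyhedral reference set $\mathcal R$ equals $\mathcal R^i_\infty$ for some agent satisfying Assumption~\ref{as:agent}.
\end{lem}
\begin{proof}
Take the delay line $y(t+p)=u(t)$ with state $(y(t),\dots,y(t+p-1))$ and $K_i=0$.
It is controllable and satisfies the rank condition at every $\lambda$.
Here $\Pi_i$ is the observability matrix of $(Q_e,S)$, which has a left inverse $\Pi_i^\dagger$.
Put $\mathbb Z_i=\{(x,u):(1-\epsilon_i)\Pi_i^\dagger x\in\mathcal R\}$ and use \eqref{eq:Rinf}.
\end{proof}

A \emph{weight} is a symmetric $T\succ0$ with $S'TS=T$.
These are exactly the matrices $\sum_{n=1}^\rho(S^n)'T^0S^n$, $T^0\succ0$, used in \cite{han}.
For reference sets $\mathcal R_i$ and weights $T_i$, the protocol is
\begin{equation}\label{eq:protocol}
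w_i(t+1)=S\,\mathcal P^{T_i}_{\mathcal R_i}\Big(\sum\nolimits_ja_{ij}(t)S^{\tau_i^j(t)}w_j\big(t-\tau_i^j(t)\big)\Big),
\end{equation}
started from a history on $-\tau_{\max}\le t\le0$.
The projection commutes with $S$ \cite[Lemma 6]{han}, because $S$ is an isometry that preserves $\mathcal R_i$.
Thus, $z_i(t)=S^{-t}w_i(t)$ satisfies
\begin{equation}\label{eq:z}
z_i(t+1)=\mathcal P^{T_i}_{\mathcal R_i}\big(z_i^{ex}(t)\big),\qquad
z_i^{ex}(t)=\sum\nolimits_ja_{ij}(t)z_j\big(t-\tau_i^j(t)\big).
\end{equation}

\begin{defn}
The weights $T_1,\dots,T_M$ are \emph{safe} if \eqref{eq:protocol} gives $w_i(t)-w_j(t)\to0$ for all $i,j$, for all reference sets, all networks and delays satisfying Assumption~\ref{as:net}, and all initial histories.
\end{defn}

The problem is to decide which weights are safe, and for which $S$ and $M$ all of them are.
Safety is the guarantee needed by agents that do not know each other's constraints. Unsafe weights may still work for particular sets.

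Two standard tools are used. The first is the theorem of the alternative of Gordan and Stiemke.

\begin{lem}[{\cite[Sec. 7.8]{schrijver}}]\label{lem:alt}
A subspace of a real coordinate space contains no positive vector if and only if its orthogonal complement contains a nonzero nonnegative vector.
\end{lem}

The second concerns delayed averaging.
Index rows and columns by $(i,l)\in\mathbb N_1^M\times\mathbb N_0^{\tau_{\max}}$.
Let $\tilde{\mathcal A}(t)$ be the stochastic matrix whose row $(i,0)$ has $a_{ij}(t)$ in column $(j,\tau_i^j(t))$, and whose row $(i,l)$, $l\ge1$, has $1$ in column $(i,l-1)$.
Put $\Phi(t,s)=\tilde{\mathcal A}(t-1)\cdots\tilde{\mathcal A}(s)$ and $\Phi(s,s)=I$.

\begin{lem}\label{lem:prod}
Under Assumption~\ref{as:net}, there are probability vectors $\pi(s)$ and constants $C,\underline\pi>0$ and $\alpha\in(0,1)$ such that, for all $t\ge s\ge0$ and all $i$,
\[
\|\Phi(t,s)-\bm1\pi(s)'\|\le C\alpha^{t-s},\qquad
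\pi(s)'=\pi(s+1)'\tilde{\mathcal A}(s),\qquad
\pi_{(i,0)}(s)\ge\underline\pi .
\]
\end{lem}
\begin{proof}
Follow column $(j,0)$ of $\Phi(t,s)$ as $t$ increases.
An entry $(i,0)$ that is positive stays positive, and $\tau_{\max}$ steps later all entries $(i,l)$ are positive.
Hence every $\tau_{\max}+t_c$ steps make the entry of a further agent positive, until none is left.
After $\ell=M(\tau_{\max}+t_c)$ steps, all entries of the column are positive, and so at least $\bar a^\ell$.
Thus, $\Phi(s+\ell,s)$ multiplies the difference between the largest and smallest entries of any vector by at most $1-\bar a^\ell$.
No stochastic matrix raises the largest entry or lowers the smallest one.
This gives the first and third claims, with $\underline\pi=\bar a^\ell$.
The second follows from $\Phi(t,s)=\Phi(t,s+1)\tilde{\mathcal A}(s)$.
\end{proof}

\section{Consensus With Given Weights}
\subsection{Modes and Compatible Weights}
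Write the eigenvalues of $S$ as $e^{\pm\mathrm i\theta_k}$ with distinct $\theta_1,\dots,\theta_d\in[0,\pi]$.
\emph{Mode} $k$ is the subspace $\mathbb V_k=\ker(S+S^{-1}-2\cos\theta_k\,I)$, and its \emph{period} $\rho_k$ is the order of $e^{\mathrm i\theta_k}$.
Every weight satisfies $(S^n)'T=TS^{-n}$, so $S+S^{-1}$ is self-adjoint for it.
Hence $\mathbb R^p=\bigoplus_k\mathbb V_k$, and the sum is orthogonal for every weight. Define
\[
D_0=I,\qquad D_n=I-\tfrac12(S^n+S^{-n}),\quad n\in\mathbb N_1^{\rho-1}.
\]
On $\mathbb V_k$, the matrix $D_n$ acts as the scalar $h_{nk}\ge0$, where $h_{0k}=1$ and $h_{nk}=1-\cos n\theta_k$ for $n\ge1$.
Write $h_n=(h_{n1},\dots,h_{nd})'$.
For $n\ge1$, we have $h_{nk}=0$ if and only if $\rho_k$ divides $n$, and then $S^n$ is the identity on $\mathbb V_k$. Also,
\begin{equation}\label{eq:mode}
\omega'T(\omega-S^n\omega)=h_{nk}\|\omega\|_T^2,\qquad\omega\in\mathbb V_k,\ n\ge1 .
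\end{equation}

\begin{defn}
The weights are \emph{aligned} if there are a weight $\bar T$ and \emph{gains} $\gamma_{ik}>0$ with $T_i\omega=\gamma_{ik}\bar T\omega$ for all $\omega\in\mathbb V_k$.
They are \emph{compatible} if there are numbers $\beta_{in}>0$ and a matrix $W$ with
\begin{equation}\label{eq:compat}
T_i\sum\nolimits_{n=0}^{\rho-1}\beta_{in}D_n=W\quad\text{for all }i\in\mathbb N_1^M .
\end{equation}
\end{defn}

By scaling, $\beta_{in}>0$ can be replaced by $\beta_{in}\ge1$, so \eqref{eq:compat} is a linear program.
Since $T_iD_n=\frac12(I-S^n)'T_i(I-S^n)$ for $n\ge1$, the matrix $W$ is a weight.
Hence compatible weights are aligned.
Aligned weights are compatible if and only if, for some $\beta_{in}>0$ and every $k$, the number $\gamma_{ik}\sum_n\beta_{in}h_{nk}$ does not depend on $i$.

Each matrix $T_1^{-1}T_i$ is diagonalizable with positive eigenvalues and commutes with $S$, so its eigenspaces are $S$-invariant.
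The weights are aligned exactly when all these matrices are scalar on every $\mathbb V_k$.
For $0\ne\omega\in\mathbb V_k$, the space $\operatorname{span}\{\omega,S\omega\}$ is a minimal nonzero $S$-invariant subspace. It is a line if $\theta_k\in\{0,\pi\}$, and a plane without real eigenvectors otherwise.
If $S$ has simple eigenvalues, this subspace is all of $\mathbb V_k$, so all weights are aligned.
Otherwise, it is a proper subspace of some $\mathbb V_k$.
Doubling a weight on it, and keeping the weight on its orthogonal complement, gives two weights that are not aligned. Thus,
\begin{equation}\label{eq:simple}
\text{all weights are aligned}\iff S\text{ has simple eigenvalues}.
\end{equation}

\subsection{Sufficiency}
The usual analysis shows that a projection decreases the distance to every feasible point.
Here only the distance to the origin is controlled, in the norm of $W$.

\begin{lem}\label{lem:key}
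Let \eqref{eq:compat} hold, and let the reference set $\mathcal R_i$ contain the Euclidean ball of radius $r_0$ about the origin.
If $z=\mathcal P^{T_i}_{\mathcal R_i}(v)$, then
\[
\|z\|_W^2\le\|v\|_W^2-2r_0\beta_{i0}\|T_i(v-z)\| .
\]
\end{lem}
\begin{proof}
Let $r=v-z$. The points $S^nz$ and $S^{-n}z$ belong to $\mathcal R_i$.
Averaging \eqref{eq:vi} at these two points gives $r'T_iD_nz\ge0$ for $n\ge1$.
Applying \eqref{eq:vi} on the ball gives $r'T_iz\ge r_0\|T_ir\|$.
Thus, $r'Wz\ge r_0\beta_{i0}\|T_ir\|$, and the claim follows from $\|v\|_W^2\ge\|z\|_W^2+2r'Wz$.
\end{proof}

The next proof combines Lemma~\ref{lem:key} with the Lyapunov function of \cite{nedicliu}.
Using an interior point to make the projection steps summable is a classical idea \cite{gubin}.

\begin{thm}\label{thm:conv}
Let Assumption~\ref{as:net} hold and let the weights be compatible.
For any reference sets and initial history, there is $z^*\in\bigcap_j\mathcal R_j$ such that, for every $i$,
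(i) $w_i(t)-S^tz^*\to0$;
(ii) $\sum_{t\ge0}\|w_i(t+1)-Sw_i(t)\|<\infty$.
In particular, compatible weights are safe.
\end{thm}
\begin{proof}
Let $Z(t)$ be the matrix whose row $(i,l)$ is $z_i(t-l)'$, and put $r_i(t)=z_i^{ex}(t)-z_i(t+1)$.
Then $Z(t+1)=\tilde{\mathcal A}(t)Z(t)-E(t)$, where row $(i,0)$ of $E(t)$ is $r_i(t)'$ and the other rows are zero. Define
\[
V(t)=\sum\nolimits_{i,l}\pi_{(i,l)}(t)\,\|z_i(t-l)\|_W^2 .
\]
By convexity and Lemma~\ref{lem:prod}, the $\pi(t+1)$-weighted sum of the squared $W$-norms of the rows of $\tilde{\mathcal A}(t)Z(t)$ is at most $V(t)$.
Row $(i,0)$ of that matrix is $z_i^{ex}(t)'$.
With a radius $r_0>0$ common to all agents, Lemma~\ref{lem:key} gives
\[
V(t+1)\le V(t)-2\underline\pi r_0\sum\nolimits_i\beta_{i0}\|T_ir_i(t)\| .
\]
Hence $\sum_t\|E(t)\|<\infty$. Now write
\[
Z(t)=\Phi(t,0)Z(0)-\sum\nolimits_{s=0}^{t-1}\Phi(t,s+1)E(s).
\]
By Lemma~\ref{lem:prod} and dominated convergence, all rows of $Z(t)$ converge to the same vector $z^{*\prime}$.
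Since $z_j(t)\in\mathcal R_j$ for $t\ge1$, we have $z^*\in\mathcal R_j$ for all $j$. The powers of $S$ are bounded, so (i) holds.

Next, $\|\Phi(t+1,s)-\Phi(t,s)\|\le2C\alpha^{t-s}$, so the same formula gives $\sum_t\|Z(t+1)-Z(t)\|<\infty$.
Since $w_i(t+1)-Sw_i(t)=S^{t+1}\big(z_i(t+1)-z_i(t)\big)$, (ii) holds.
\end{proof}

\begin{rem}
Once a weight $W$ is public, each agent can privately choose $\beta_{in}>0$ and use $T_i=W(\sum_n\beta_{in}D_n)^{-1}$.
Theorem~\ref{thm:conv} also covers the protocol for unknown delays in \cite[Sec. IV-C]{han}, which coincides with \eqref{eq:protocol} after finitely many steps under Assumption 7 there.
\end{rem}

\subsection{Necessity}
An \emph{obstruction} for the weights consists of $\omega,\delta_1,\dots,\delta_M\in\mathbb R^p$ with the following properties:
\begin{itemize}
\item $\sum_i\delta_i=0$, and $\delta_i'T_i\omega>0$ for all $i$;
\item for each $n\in\mathbb N_1^{\rho-1}$, either $S^n$ fixes $\omega$ and all $\delta_i$, or $\delta_i'T_i(\omega-S^n\omega)>0$ for all $i$.
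\end{itemize}

\begin{lem}\label{lem:stall}
Suppose that the weights have an obstruction, and let $\mathcal A$ be any constant matrix satisfying Assumption~\ref{as:net}.
Then there are bounded polyhedral reference sets and points $z_1^*,\dots,z_M^*$, not all equal, with the following property.
If the initial history of each $z_i$ is close enough to $z_i^*$, then $w_i(t)=S^tz_i^*$ for all $t\ge1$, whatever the delays.
In particular, the weights are unsafe.
\end{lem}
\begin{proof}
Let $\pi$ be the positive left Perron vector of $\mathcal A$. The range of $\mathcal A-I$ is $\pi^\perp$.
Since $\sum_i\pi_i(\delta_i/\pi_i)=0$, there are $q_i\in\operatorname{span}\{\delta_1,\dots,\delta_M\}$ with $\sum_ja_{ij}q_j-q_i=\delta_i/\pi_i$.
For $\varepsilon>0$, put
\[
z_i^*=\omega+\varepsilon q_i,\qquad v_i^*=\sum\nolimits_ja_{ij}z_j^*=z_i^*+\varepsilon\delta_i/\pi_i .
\]
The $z_i^*$ are not all equal, because $\delta_i\neq0$.
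Fix $\varepsilon$ so small that the strict inequalities of the obstruction for agent $i$ remain true with $\omega$ replaced by $z_i^*$.
For each remaining $n$, we have $S^nz_i^*=z_i^*$.

Let $\mathcal Q=\bigcap_nS^n[-\varepsilon_1,\varepsilon_1]^p$, with $\varepsilon_1>0$ so small that $\delta_i'T_i(z_i^*-s)>0$ for all $s\in\mathcal Q$ and all $i$.
Let $\mathcal R_i$ be the convex hull of $\mathcal Q$ and the points $S^nz_i^*$.
This is a bounded polyhedral reference set, and every vertex $s\ne z_i^*$ of it satisfies $(v_i^*-z_i^*)'T_i(z_i^*-s)>0$.
These finitely many inequalities persist when $v_i^*$ is replaced by any $v$ with $\|v-v_i^*\|\le\varepsilon_2$, for some $\varepsilon_2>0$.
By \eqref{eq:vi}, every such $v$ is projected to $z_i^*$.
If each history is within $\varepsilon_2$ of the corresponding $z_j^*$, then $\|z_i^{ex}(t)-v_i^*\|\le\varepsilon_2$, and so $z_i(t+1)=z_i^*$.
Induction completes the proof.
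\end{proof}

For aligned weights and a nonempty set $F$ of modes, let $\mathcal I_F$ be the set of $n\in\mathbb N_0^{\rho-1}$ for which $h_n$ does not vanish identically on $F$.
Among arrays indexed by $\mathbb N_1^M\times\mathcal I_F$, consider the subspaces
\begin{align*}
\mathcal B_F&=\Big\{(\beta_{in}):\ \gamma_{ik}\sum\nolimits_n\beta_{in}h_{nk}\text{ is independent of }i\text{ for each }k\in F\Big\},\\
\mathcal C_F&=\Big\{(h_n'c_i):\ c_i\in\mathbb R^d\text{ is supported in }F,\ \sum\nolimits_ic_{ik}/\gamma_{ik}=0\text{ for each }k\Big\}.
\end{align*}
They are orthogonal complements, because
\[
\sum_{i,n}\beta_{in}h_n'c_i=\sum_{k\in F}\sum_i\frac{c_{ik}}{\gamma_{ik}}\Big(\gamma_{ik}\sum_n\beta_{in}h_{nk}\Big).
\]
For $F=\mathbb N_1^d$, minimality of $\rho$ gives $\mathcal I_F=\mathbb N_0^{\rho-1}$. Compatibility then means that $\mathcal B_F$ contains a positive vector.

\begin{lem}\label{lem:obs}
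The weights have an obstruction if (i) they are not aligned, or (ii) they are aligned and some $\mathcal C_F$ contains a positive vector.
\end{lem}
\begin{proof}
(i) After renumbering, $G=T_1^{-1}T_2$ has eigenvectors $\omega_1,\omega_2$ in one mode $\mathbb V_k$ with different eigenvalues.
Let $\omega=\omega_1+\omega_2$ and $\mathbb U=\operatorname{span}\{\omega,S\omega\}$.
If $G\mathbb U=\mathbb U$, then $\omega_1,\omega_2\in\mathbb U$, and an eigenspace of $G$ in $\mathbb U$ contradicts the minimality of $\mathbb U$.
Hence the $S$-invariant subspace $\mathbb U\cap G\mathbb U$ is zero.

Let $\mathbb U_i^\perp$ be the $T_i$-orthogonal complement of $\mathbb U$ in $\mathbb V_k$.
Then $\mathbb U_2^\perp$ is the $T_1$-orthogonal complement of $G\mathbb U$ in $\mathbb V_k$, so $\mathbb U_1^\perp+\mathbb U_2^\perp=\mathbb V_k$.
Write $-M\omega=s_1+s_2$ with $s_i\in\mathbb U_i^\perp$.
Put $\delta_i=\omega+s_i$ for $i=1,2$, and $\delta_i=\omega$ otherwise.
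Then $\sum_i\delta_i=0$ and $\delta_i'T_i\omega=\|\omega\|_{T_i}^2$.
By \eqref{eq:mode}, $\delta_i'T_i(\omega-S^n\omega)=h_{nk}\|\omega\|_{T_i}^2$, which is positive unless $S^n$ is the identity on $\mathbb V_k$.

(ii) Let $(h_n'c_i)\in\mathcal C_F$ be positive.
Choose $\omega_k\in\mathbb V_k$ with $\|\omega_k\|_{\bar T}=1$, and put $\omega=\sum_{k\in F}\omega_k$ and $\delta_i=\sum_{k\in F}(c_{ik}/\gamma_{ik})\omega_k$.
Then $\sum_i\delta_i=0$ and $\delta_i'T_i\omega=h_0'c_i>0$.
For $n\ge1$, \eqref{eq:mode} gives $\delta_i'T_i(\omega-S^n\omega)=h_n'c_i$, which is positive if $n\in\mathcal I_F$.
If $n\notin\mathcal I_F$, then $S^n$ fixes every $\omega_k$ with $k\in F$.
\end{proof}

\begin{thm}\label{thm:fail}
If a tuple of weights is not a limit of compatible tuples, then it has an obstruction, and consensus fails as in Lemma~\ref{lem:stall}.
\end{thm}
\begin{proof}
Suppose there is no obstruction.
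By Lemmas~\ref{lem:obs} and \ref{lem:alt}, the weights are aligned and every $\mathcal B_F$ contains a nonzero nonnegative vector.

Start from $F^{(0)}=\mathbb N_1^d$.
If $F^{(l)}\ne\emptyset$, take such a vector $\beta^{(l)}\in\mathcal B_{F^{(l)}}$, extended by zero to all $n$.
The numbers $\sigma_k^{(l)}=\gamma_{ik}\sum_n\beta^{(l)}_{in}h_{nk}$, $k\in F^{(l)}$, are nonnegative and independent of $i$.
They are not all zero, by the definition of $\mathcal I_{F^{(l)}}$.
Put $F^{(l+1)}=\{k\in F^{(l)}:\sigma^{(l)}_k=0\}$.
The empty set is reached after at most $d$ steps.

For $\varepsilon>0$, let $\beta_{in}=\varepsilon^d+\sum_l\varepsilon^l\beta_{in}^{(l)}>0$.
Each mode $k$ lies in exactly one set $F^{(l)}\setminus F^{(l+1)}$, and then
\[
\gamma_{ik}\sum\nolimits_n\beta_{in}h_{nk}=\varepsilon^l\big(\sigma_k^{(l)}+O(\varepsilon)\big),\qquad\sigma_k^{(l)}>0 .
\]
The gains $\tilde\gamma_{ik}=\varepsilon^l\sigma_k^{(l)}/\sum_n\beta_{in}h_{nk}$ define compatible weights, and they tend to $\gamma_{ik}$ as $\varepsilon\to0$.
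\end{proof}

\begin{rem}\label{rem:boundary}
Theorems~\ref{thm:conv} and \ref{thm:fail} do not decide the tuples that are limits of compatible tuples without being compatible.
Such tuples are aligned. Their gains form a set of measure zero, because the compatible gains form a semialgebraic set.
The results below do not depend on these cases.
\end{rem}

\section{Freedom in the Choice of Weights}
The gains can be eliminated from the problem.
Let $\mathcal K=\{c\in\mathbb R^d:h_n'c\ge0,\ n\in\mathbb N_0^{\rho-1}\}$.
For $\eta\in[0,1)$, an \emph{$\eta$-conflict} consists of $c_1,\dots,c_M\in\mathcal K$, not all zero, such that
\begin{equation}\label{eq:conflict}
\Big|\sum\nolimits_ic_{ik}\Big|\le\eta\sum\nolimits_i|c_{ik}|\quad\text{for every mode }k .
\end{equation}

\begin{lem}\label{lem:conflict}
(i) If there is no $\eta$-conflict, all aligned weights with gains in $[1-\eta,1+\eta]$ are compatible.
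(ii) If there is an $\eta_0$-conflict and $\eta_0<\eta<1$, then, for any $\bar T$, some gains in $[1-\eta,1+\eta]$ give weights with an obstruction.
\end{lem}
\begin{proof}
(i) Suppose such weights are not compatible.
By Lemma~\ref{lem:alt}, there are $c_i\in\mathcal K$, not all zero, with $\sum_ic_{ik}/\gamma_{ik}=0$ for all $k$.
Then $\sum_ic_{ik}=\sum_i\big(1-(1-\eta^2)/\gamma_{ik}\big)c_{ik}$.
Each factor in parentheses lies in $[-\eta,\eta]$, so \eqref{eq:conflict} holds.

(ii) Let $F$ be the union of the supports of the $c_i$, and put $\gamma_{ik}=1+\eta\operatorname{sign}(c_{ik})$. Then
\[
s_k:=-\sum\nolimits_i\frac{c_{ik}}{\gamma_{ik}}=\frac1{1-\eta^2}\sum\nolimits_i\big(\eta|c_{ik}|-c_{ik}\big)
\]
is positive on $F$ and zero elsewhere.
The numbers $\tilde c_{ik}=c_{ik}+\gamma_{ik}s_k/M$ satisfy $\sum_i\tilde c_{ik}/\gamma_{ik}=0$, and $h_n'\tilde c_i>h_n'c_i\ge0$ for $n\in\mathcal I_F$.
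Lemma~\ref{lem:obs}(ii) applies.
\end{proof}

\subsection{Arbitrary Weights}
For a nonempty set $F$ of modes, let $\rho(F)=\operatorname{lcm}\{\rho_k:k\in F\}$.

\begin{defn}
Pairwise disjoint nonempty sets of modes $F_1,\dots,F_m$, with $m\ge2$ and union $F$, are \emph{redundant} if
\[
\rho(F\setminus F_j)=\rho(F)\quad\text{for every }j\in\mathbb N_1^m .
\]
The \emph{redundancy index} $\nu(S)$ is the least $m$ for which such sets exist. If there are none, $\nu(S)=\infty$.
\end{defn}

In words, any one of the groups can be removed without shortening their joint period. The groups need not cover all modes.

\begin{thm}\label{thm:threshold}
Consider $M\ge2$ agents and an exosystem satisfying Assumption~\ref{as:S}.

(i) If $M<\nu(S)$, then safety, alignment, and compatibility of the weights are equivalent.

(ii) If $M\ge\nu(S)$, then some aligned weights have an obstruction.

(iii) Every choice of weights is safe if and only if $S$ has simple eigenvalues and $M<\nu(S)$.
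\end{thm}
\begin{proof}
We first show that an $\eta$-conflict exists for some $\eta<1$ if and only if $M\ge\nu(S)$.

Let $(c_i)$ be such a conflict, and let $F$ be the union of its supports.
By \eqref{eq:conflict}, each $k\in F$ has an agent $i$ with $c_{ik}<0$. Assign $k$ to one such agent.
Let $F_i$ be the set of modes assigned to agent $i$, and suppose $F_i\ne\emptyset$.
If $F_i=F$, then $h_0'c_i<0$, which is impossible.
Hence $n=\rho(F\setminus F_i)$ is defined.
If $n\ne\rho(F)$, then $1\le n<\rho$, and $h_n$ vanishes on $F\setminus F_i$ but not identically on $F_i$.
This gives $h_n'c_i<0$, which is again impossible.
Thus, the nonempty $F_i$ are redundant, and $\nu(S)\le M$.

Conversely, let $F_1,\dots,F_m$ be redundant with union $F$ and $m\le M$.
For $i\le m$, let $c_i$ equal $-1$ on $F_i$, a constant $\kappa>0$ on $F\setminus F_i$, and $0$ elsewhere. Put $c_i=0$ for $i>m$.
By redundancy, every $h_n$ that vanishes on $F\setminus F_i$ vanishes on $F$.
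Hence all $c_i$ belong to $\mathcal K$ when $\kappa$ is large.
For each $k\in F$, the entries $c_{ik}$ take both signs, so \eqref{eq:conflict} holds for some $\eta<1$.

After rescaling $\bar T$, any positive gains lie in $[1-\eta,1+\eta]$ for some $\eta<1$.
So, if $M<\nu(S)$, aligned weights are compatible by Lemma~\ref{lem:conflict}(i).
Compatible weights are safe by Theorem~\ref{thm:conv}, and safe weights are aligned by Lemmas~\ref{lem:stall} and \ref{lem:obs}(i).
Thus, (i) holds.
Lemma~\ref{lem:conflict}(ii) gives (ii).
Property (iii) follows from (i), (ii), and \eqref{eq:simple}.
\end{proof}

\begin{cor}\label{cor:nu}
(i) $\nu(S)=\infty$ if and only if the modes can be ordered so that $\operatorname{lcm}(\rho_1,\dots,\rho_k)$ is strictly increasing in $k$.

(ii) For every connected simple graph with at least three nodes, there is an $S$ with simple eigenvalues such that $\nu(S)$ is the chromatic number of the graph. In particular, $\nu$ takes every integer value $\ge2$.

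(iii) For exosystems with simple eigenvalues, specified by the periods of their modes in binary, it is NP-complete to decide whether three agents have an unsafe choice of weights.
\end{cor}
\begin{proof}
(i) Suppose there are such an ordering and redundant sets with union $F$.
The last mode of $F$ lies in some $F_j$, and its period divides $\rho(F\setminus F_j)$.
The modes of $F\setminus F_j$ come earlier, so this contradicts strict increase.
Conversely, let $\nu(S)=\infty$.
If $|F|\ge2$, the singletons of $F$ are not redundant, so $\rho(F\setminus\{k\})<\rho(F)$ for some $k\in F$.
Starting from all modes, place this $k$ last and repeat.

(ii) Label the edges with distinct primes.
For each node $k$, let $\rho_k$ be the product of the labels of its edges.
These products are distinct, because the graph is connected and has at least three nodes.
Let $S$ have the simple eigenvalues $e^{\pm2\pi\mathrm i/\rho_k}$.
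The prime of an edge divides only the periods of its two ends.
Hence $F_1,\dots,F_m$ are redundant if and only if, for each $j$, every neighbor of a node of $F_j$ lies in $F\setminus F_j$.
By connectedness, this says that the $F_j$ are the classes of a proper coloring of the whole graph.

(iii) By Theorem~\ref{thm:threshold}, the question is whether $\nu(S)\le3$, and redundant sets are a certificate.
With the smallest primes as labels, (ii) is a polynomial reduction from 3-colorability of connected graphs, which is NP-complete \cite{garey}.
\end{proof}

\subsection{Weights With Bounded Mismatch}
When $M\ge\nu(S)$, the gains have to be restricted. The next theorem shows how much mismatch is always tolerated.

\begin{thm}\label{thm:margin}
Let $\bar M=\min\{M,\rho\}$ and $0\le\eta<1$. Consider aligned weights with gains in $[1-\eta,1+\eta]$.

(i) If $\eta<1/\sqrt{\bar M\rho}$, all such weights are compatible. For $M=2$, it suffices that $\eta<1/\sqrt\rho$.

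(ii) Suppose that every $\rho$th root of unity other than $1$ is an eigenvalue of $S$. If $\eta>24/\sqrt{\bar M\rho}$, some such weights have an obstruction.

(iii) For $S$ as in (ii), $M=2$, and a prime $\rho\equiv1\pmod4$, the conclusion of (ii) holds for every $\eta>1/\sqrt\rho$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:conflict}, it is enough to exclude or construct conflicts.
All functions below are defined on the integers modulo $\rho$.

(i) Write $\langle f\rangle$ for the mean of $f$, $|f|_2=\langle f^2\rangle^{1/2}$, and $\operatorname{sd}(f)=|f-\langle f\rangle|_2$.
Given an $\eta$-conflict, put $f_i(n)=\sum_kc_{ik}(1-\cos n\theta_k)$ and $f=\sum_if_i$.
Then $f_i\ge0$ and $f_i(0)=0$. Orthogonality of the cosines gives
\begin{equation}\label{eq:parseval}
\operatorname{sd}(f_i)^2=\sum\nolimits_k\lambda_kc_{ik}^2 ,
\end{equation}
where $\lambda_k$ is $0$ for $\theta_k=0$, $1$ for $\theta_k=\pi$, and $1/2$ otherwise.
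The same identity holds for linear combinations of the $f_i$.

If $f=0$, then all $f_i$ vanish, and each $c_i$ is supported on the mode of frequency zero.
Its entry there is $h_0'c_i\ge0$, so \eqref{eq:conflict} forces all $c_i$ to vanish. Hence $f\ne0$.
Since $f(0)=0$, the Cauchy--Schwarz inequality gives $\langle f\rangle^2\le(1-1/\rho)|f|_2^2$.
Together with \eqref{eq:conflict}, \eqref{eq:parseval}, and the triangle inequality, this yields
\[
|f|_2/\sqrt\rho\le\operatorname{sd}(f)\le\eta\sum\nolimits_i\operatorname{sd}(f_i)\le\eta\sum\nolimits_i|f_i|_2 .
\]
Nonnegativity gives $\sum_i|f_i|_2^2\le|f|_2^2$, so the last sum is at most $\sqrt M|f|_2$.
It also gives $|f_i|_2\le\sqrt\rho\langle f_i\rangle$, so the sum is at most $\sqrt\rho\langle f\rangle\le\sqrt\rho|f|_2$.
Thus, $\eta\ge1/\sqrt{\bar M\rho}$.

If $M=2$, then \eqref{eq:conflict} implies $c_{1k}c_{2k}\le0$, so its right side equals $\eta|c_{1k}-c_{2k}|$.
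Hence $\operatorname{sd}(f)\le\eta\operatorname{sd}(f_1-f_2)\le\eta|f|_2$, and $\eta\ge1/\sqrt\rho$.

(ii) For an even function $f$, let $\hat f(\theta)=\sum_nf(n)\cos n\theta$ at the frequencies $\theta=2\pi l/\rho$.
Suppose that $f_1,\dots,f_M$ are even and nonnegative, vanish at $0$, are not all zero, and satisfy
\begin{equation}\label{eq:fourier}
\Big|\sum\nolimits_i\hat f_i(\theta)\Big|\le\eta_0\sum\nolimits_i|\hat f_i(\theta)|
\end{equation}
at every nonzero frequency, with $\eta_0<1$.
Put $c_{ik}=-\hat f_i(\theta_k)/(\rho\lambda_k)$ if $\theta_k\ne0$, and $c_{ik}=0$ otherwise.
All nonzero frequencies occur in $S$, so Fourier inversion and $f_i(0)=0$ give $f_i(n)=\sum_kc_{ik}(1-\cos n\theta_k)$.
Hence $h_n'c_i=f_i(n)$ for $n\ge1$ and $h_0'c_i=\langle f_i\rangle$.
Thus, $(c_i)$ is an $\eta_0$-conflict.

To construct such functions, note that the hypothesis on $\eta$ implies $\rho>24$.
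The interval $(\rho/3,\rho/2)$ therefore contains $N\ge\rho/6-1\ge\rho/12$ integers.
Let $b=\min\{\lfloor M/2\rfloor,N\}$, and let $L$ be the largest power of two with $bL\le N$.
Then $b\ge\bar M/12$ and $bL\ge\rho/24$.
The Rudin--Shapiro signs $s_0,\dots,s_{L-1}\in\{\pm1\}$ satisfy $|\sum_ns_ne^{\mathrm in\theta}|\le\sqrt{2L}$ for all real $\theta$ \cite{rudin}.
Choose $b$ disjoint blocks of $L$ consecutive integers in $(\rho/3,\rho/2)$.
Let $g_j$ be the even function that carries these signs on block $j$ and vanishes outside that block and its reflection.
Then $|\hat g_j|\le2\sqrt{2L}$. With $*$ denoting cyclic convolution, put
\[
f=1-\frac1{2bL}\sum\nolimits_{j=1}^bg_j*g_j .
\]
Since $|g_j*g_j|\le(g_j*g_j)(0)=2L$, we have $f\ge0$ and $f(0)=0$.
No sum of two points of $(\rho/3,2\rho/3)$ lies in that interval modulo $\rho$.
Hence $f=1$ there, and $g_0=f-\sum_{j\ge1}|g_j|$ is nonnegative. Define
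\[
f_{2j-1}=\tfrac12\big(|g_j|+g_j+g_0/b\big),\qquad f_{2j}=\tfrac12\big(|g_j|-g_j+g_0/b\big),\qquad j\in\mathbb N_1^b,
\]
and $f_i=0$ for $i>2b$.
Then $\sum_if_i=f$ and $f_{2j-1}-f_{2j}=g_j$. At every nonzero frequency,
\[
|\hat f|=\frac1{2bL}\sum_{j=1}^b\hat g_j^2\le\frac{\sqrt2}{b\sqrt L}\sum_{j=1}^b|\hat g_j|\le\frac{24}{\sqrt{\bar M\rho}}\sum_i|\hat f_i| ,
\]
where $b^2L\ge\bar M\rho/288$ was used. This is \eqref{eq:fourier}.

(iii) The Legendre symbol $\chi$ modulo $\rho$ is even, and the quadratic Gauss sum gives $\hat\chi(2\pi l/\rho)=\chi(l)\sqrt\rho$ \cite[Ch. 6]{ireland}.
The functions $|\chi|\pm\chi$ have transforms $-1\pm\chi(l)\sqrt\rho$ for $l\not\equiv0$.
They satisfy \eqref{eq:fourier} with $\eta_0=1/\sqrt\rho$.
\end{proof}

\subsection{Overall Algorithm}
The algorithm of \cite{han} combines \eqref{eq:protocol}, with $\mathcal R_i=\mathcal R^i_\infty$, and an MPC controller with an artificial reference $\bar w$ in the manner of \cite{limon}.
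In error coordinates, with the agent index omitted, the controller minimizes
\begin{equation}\label{eq:cost}
J=\|\bar w-w(t)\|_T^2+\sum\nolimits_{l=0}^{N-1}\big(\|\xi(l)\|_Q^2+\|v(l)\|_R^2\big)+\|\xi(N)\|_P^2
\end{equation}
over $\bar w,v(0),\dots,v(N-1)$, subject to
\begin{subequations}
\begin{align}
&\xi(0)=x(t)-\Pi\bar w,\qquad\xi(l+1)=A^{\rm c}\xi(l)+Bv(l),\\
&\big(\Pi S^l\bar w+\xi(l),\ \Gamma S^l\bar w+K\xi(l)+v(l)\big)\in\mathbb Z,\qquad l\in\mathbb N_0^{N-1},\label{eq:stage}\\
&\big(\Pi S^N\bar w+\xi(N),\ S^N\bar w\big)\in\mathcal O_\infty .\label{eq:terminal}
\end{align}
\end{subequations}
Here $Q,R\succ0$ and ${A^{\rm c}}'PA^{\rm c}-P+Q=0$.
The input $u(t)=\Gamma\bar w^*+K\xi^*(0)+v^*(0)$ of the minimizer is applied.
The tracking result in \cite[Theorem 1]{han} assumes $w(t+1)=Sw(t)$, which the protocol need not reach in finite time.
The following extension removes this restriction.

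\begin{lem}\label{lem:mpc}
Let agent $i$ satisfy Assumption~\ref{as:agent}, let $N_i\ge n_i$, and let its MPC problem be feasible at $t=0$.
Then the problem stays feasible and the constraints in \eqref{eq:agent} always hold.
If, in addition, $w_i(t)\in\mathcal R_\infty^i$ for $t\ge1$ and $\sum_t\|w_i(t+1)-Sw_i(t)\|<\infty$, then $y_i(t)-Q_ew_i(t)\to0$.
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{thm:output}
(i) Let Assumptions~\ref{as:net}--\ref{as:agent} hold, let $N_i\ge n_i$, and let all MPC problems be feasible at $t=0$.
If the weights are compatible, then all constraints are satisfied and $y_i(t)-Q_eS^tz^*\to0$ for all $i$, with a common $z^*\in\bigcap_j\mathcal R^j_\infty$.

(ii) Let $(Q_e,S)$ be observable and let the weights have an obstruction.
For every constant network satisfying Assumption~\ref{as:net}, there are agents and initial conditions that meet all hypotheses of (i) except compatibility, and whose outputs do not reach consensus.
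\end{thm}
\begin{proof}
(i) Combine Theorem~\ref{thm:conv} with Lemma~\ref{lem:mpc}.

(ii) Take the sets and histories of Lemma~\ref{lem:stall}, realize the sets by Lemma~\ref{lem:real}, and let $N_i=n_i$.
The states $x_i(0)=0$ are feasible, with $\bar w=0$ and $v=0$.
Lemma~\ref{lem:mpc} gives $y_i(t)-Q_eS^tz_i^*\to0$.
For $z_i^*\ne z_j^*$, the periodic sequence $Q_eS^t(z_i^*-z_j^*)$ is not identically zero, by observability.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
All values in this section are exact.

\emph{Two agents that never agree.}
Let $S$ be the left cyclic shift on $\mathbb R^5$, $Q_e=[1~0~0~0~0]$, and $a_{ij}=1/2$, without delays. Take
\begin{align*}
T_1&=2I+S+S^{-1},&\ell_1&=(2,1,-2,-2,1)',&z_1^*&=(6,-1,1,1,-1)',\\
T_2&=2I+S^2+S^{-2},&\ell_2&=(2,-2,1,1,-2)',&z_2^*&=(6,1,-1,-1,1)',
\end{align*}
and $\mathcal R_i=\{w:\ell_i'S^nw\le6,\ n\in\mathbb N_0^4\}$.
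Both $T_i$ are weights, since $-1$ is not an eigenvalue of $S$ or $S^2$.
For $n=0,\dots,4$, the values $\ell_1'S^nz_1^*$ are $6,5,-8,-8,5$, and the values $\ell_2'S^nz_2^*$ are $6,-8,5,5,-8$.
Thus, $z_i^*\in\mathcal R_i$ and the constraint with $n=0$ is active.
The average $v=(6,0,0,0,0)'$ of the two points satisfies $T_i(v-z_i^*)=\ell_i$.
By \eqref{eq:vi}, agent $i$ projects $v$ to $z_i^*$, so $w_i(t)=S^tz_i^*$ solves \eqref{eq:protocol}.
The desired outputs differ by $2$ at four steps out of every five.
By Lemma~\ref{lem:real}, these sets are the admissible sets of agents satisfying the assumptions of \cite{han}.

\emph{The exosystem simulated in \cite{han}.}
Its modes have periods $1$, $15$, and $90$, and only the eigenvalue $1$ is repeated.
By Corollary~\ref{cor:nu}(i), $\nu(S)=\infty$.
Hence, for any number of agents, the weights are safe if and only if their $2\times2$ blocks on the constant mode are proportional.
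The weights on the two oscillating modes are arbitrary.
The index stays infinite if a mode of period $30$ is added, or if a mode of period $45$ is added.
If both are added, the groups with periods $\{30,45\}$ and $\{90\}$ are redundant, and the index drops to $2$.

\emph{A third agent can break the guarantee.}
Three simple modes of periods $6$, $10$, and $15$ correspond to a triangle in Corollary~\ref{cor:nu}(ii), so $\nu(S)=3$.
Two agents reach consensus for all weights and all reference sets.
For three agents, there are weights that fail on every fixed strongly connected network, for suitable reference sets.

\section{Conclusion}
This paper determines when agents can choose their projection weights independently in constrained consensus on periodic references.
All invariant weights are safe exactly when the exosystem has simple eigenvalues and the number of agents is below its redundancy index.
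For any periodic exosystem, a linear program certifies given weights, and aligned weights tolerate every relative mismatch below $1/\sqrt{\rho\min\{M,\rho\}}$.
The certified weights give output consensus with the existing protocol and controller.
The classification of the boundary tuples in Remark~\ref{rem:boundary} remains open.

\appendix[Proof of Lemma~\ref{lem:mpc}]
The agent index is omitted. The two candidate solutions below are the usual ones in MPC for tracking \cite{limon,han}.

The feasible set is closed and the cost is coercive, so a feasible problem has a minimizer.
Given the minimizer at time $t$, take $S\bar w^*$ and $v^*(1),\dots,v^*(N-1),0$ at time $t+1$.
This candidate is feasible by the definition of $\mathcal O_\infty$, since no constraint involves $w(t+1)$.
Constraint \eqref{eq:stage} with $l=0$ gives $(x(t),u(t))\in\mathbb Z$.

Let $J^*(t)$ be the optimal cost, and let $\ell(t)=\|\xi^*(0)\|_Q^2+\|v^*(0)\|_R^2$ at time $t$.
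By $S'TS=T$ and the Lyapunov equation, the shifted candidate has cost $J^*(t)-\ell(t)$ when the new reference is $Sw(t)$.
The square root of \eqref{eq:cost} is a norm of the stacked vector $(\bar w-w(t),\xi,v)$. Hence
\[
\sqrt{J^*(t+1)}\le\sqrt{J^*(t)-\ell(t)}+\|w(t+1)-Sw(t)\|_T .
\]
The last term is summable, so $\sqrt{J^*(t)}$ converges to some $\psi\ge0$.
The same inequality then forces $\ell(t)\to0$, and so $\xi^*(0)\to0$ as $t\to\infty$.

Fix $\mu\in(0,1)$, and at time $t\ge1$ consider $\bar w=(1-\mu)\bar w^*+\mu w(t)$.
By \eqref{eq:terminal} and invariance, $\bar w^*\in\mathcal R_\infty$, so $\bar w\in\mathcal R_\infty$.
The corresponding initial error is $\xi(0)=\xi^*(0)+\mu\Pi(\bar w^*-w(t))$. Therefore,
\[
\limsup\nolimits_{t\to\infty}\|\xi(0)\|\le C_1\mu\psi ,
\]
with $C_1$ independent of $\mu$.
The pair $(A^{\rm c},B)$ is controllable and the horizon is at least the state dimension.
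Hence a fixed linear map from $\xi(0)$ to $v(0),\dots,v(N-1)$ gives $\xi(N)=0$.
With this choice, \eqref{eq:terminal} holds by \eqref{eq:Rinf}.
If $\|\xi(0)\|$ is below a fixed positive constant, then $(\xi(l),K\xi(l)+v(l))\in\epsilon\mathbb Z$ for all $l<N$.
In that case \eqref{eq:stage} holds by \eqref{eq:Rinf} and $(1-\epsilon)\mathbb Z+\epsilon\mathbb Z=\mathbb Z$.

Thus, for each sufficiently small $\mu$, this candidate is feasible for all large $t$.
Its cost is at most $(1-\mu)^2J^*(t)+C_2\|\xi(0)\|^2$, with $C_2$ independent of $\mu$ and $t$.
Optimality and $t\to\infty$ give
\[
\psi^2\le\big((1-\mu)^2+C_1^2C_2\mu^2\big)\psi^2 .
\]
The factor is less than one for small $\mu$, so $\psi=0$.
Hence $\bar w^*-w(t)\to0$ and $x(t)-\Pi w(t)\to0$.
Since $C\Pi=Q_e$, the lemma follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{wieland} P. Wieland, R. Sepulchre, and F. Allg\"ower, ``An internal model principle is necessary and sufficient for linear output synchronization,'' \emph{Automatica}, vol. 47, no. 5, pp. 1068--1074, 2011.
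\bibitem{ong} C.-J. Ong, D. W. Djamari, and B. Hou, ``A governor approach for consensus of heterogeneous systems with constraints under a switching network,'' \emph{Automatica}, vol. 122, 2020.
\bibitem{deng} Y. Deng, Y. Xia, Z. Sun, L. Dai, and B. Cui, ``Distributed MPC for cooperative tracking periodic references of heterogeneous systems,'' \emph{IEEE Trans. Autom. Sci. Eng.}, 2025.
\bibitem{han} S. Han, B. Hou, and C. J. Ong, ``Output consensus on periodic references for constrained multi-agent systems under a switching network,'' arXiv:2601.03767, 2026.
\bibitem{nop} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 4, pp. 922--938, 2010.
\bibitem{lin} P. Lin and W. Ren, ``Constrained consensus in unbalanced networks with communication delays,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 3, pp. 775--781, 2014.
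\bibitem{nedicliu} A. Nedi\'c and J. Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.
\bibitem{fullmer} D. Fullmer and A. S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 9, 2018.
\bibitem{proskurnikov} A. V. Proskurnikov, G. Calafiore, and M. Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.
\bibitem{lou} Y. Lou, G. Shi, K. H. Johansson, and Y. Hong, ``An approximate projected consensus algorithm for computing intersection of convex sets,'' arXiv:1205.5927, 2012.
\bibitem{combettes} P. L. Combettes and B. C. V\~u, ``Variable metric quasi-Fej\'er monotonicity,'' \emph{Nonlinear Anal.}, vol. 78, pp. 17--31, 2013.
\bibitem{censor} Y. Censor and T. Elfving, ``A multiprojection algorithm using Bregman projections in a product space,'' \emph{Numer. Algorithms}, vol. 8, pp. 221--239, 1994.
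\bibitem{byrne} C. Byrne, ``Iterative projection onto convex sets using multiple Bregman distances,'' \emph{Inverse Problems}, vol. 15, pp. 1295--1313, 1999.
\bibitem{schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{gubin} L. G. Gubin, B. T. Polyak, and E. V. Raik, ``The method of projections for finding the common point of convex sets,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 7, no. 6, pp. 1--24, 1967.
\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, pp. 855--859, 1959.
\bibitem{ireland} K. Ireland and M. Rosen, \emph{A Classical Introduction to Modern Number Theory}, 2nd ed. Springer, 1990.
\bibitem{limon} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking piecewise constant references for constrained linear systems,'' \emph{Automatica}, vol. 44, no. 9, pp. 2382--2387, 2008.
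\end{thebibliography}

\end{document}
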